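\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\err}{\mathrm{err}}

\title{Nearly Minimax Optimal Last-Iterate Guarantees\\ for Discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how good an online agent can be at a prescribed time in a tabular discounted Markov decision process (MDP), when it follows one trajectory with no resets and no mixing assumption. With $S$ states, $A$ actions and discount factor $\gamma$, let
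\[
\Gamma=\frac{S^2A}{(1-\gamma)^2}+\frac{S^{3/2}A}{(1-\gamma)^3}.
\]
We give an efficient algorithm, UCBVI-R, with the following property. At every time $T$ and for every $\epsilon\in(0,1]$, its policy fails to be $\epsilon$-optimal from the current state with probability $\tilde O(\Gamma/(\epsilon^2T))$. We prove a matching lower bound, which holds even for agents that know $T$ and $\epsilon$. Thus online learning, which matches a generative model on average over time, is polynomially harder at a fixed time. The algorithm also has nearly minimax regret. Its main component is a randomized rollback of the agent's memory, which applies to any learning rule and limits how much of the rule's total error can fall near one time.
\end{abstract}

\section{Introduction}

A discounted MDP models an agent that acts forever and is never restarted. Let $S$ and $A$ be the numbers of states and actions, and let $H=1/(1-\gamma)$. With a generative model, $\tilde\Theta(SAH^3/\epsilon^2)$ samples are necessary and sufficient to find an $\epsilon$-optimal policy with high probability \cite{azar,agarwal,li}. This guarantee has a deadline: one knows in advance when the agent will be good.

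The guarantees known for a single trajectory in a general MDP are cumulative. Let $\Gap_t$ be the optimal value of the state at time $t$ minus the agent's expected discounted return from that time on. The sample complexity of exploration \cite{kakade} counts the steps with $\Gap_t>\epsilon$, and the regret adds up the gaps. He, Zhou and Gu \cite{he} showed that the minimax regret has leading term $\tilde\Theta(\sqrt{SAH^3T})$. On average over time, an online agent therefore does as well as one with a generative model.

They also remarked that neither criterion ensures that a good policy is learned. The reason they give cannot be removed: an agent may fall into a trap, so it can only be judged from where it is. A second reason remains even then. Neither criterion says \emph{when} the bad steps occur, and the trajectory may reach an unexplored region arbitrarily late. We therefore ask:
\begin{center}
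\emph{After a prescribed number of steps, how good can the agent be from the state it is in?}
\end{center}
It is not evident that any guarantee holds uniformly over MDPs. In fact, no deterministic agent has $\Gap_T\to0$ in probability on all three-state MDPs (Proposition~\ref{prop:det}). We answer the question up to logarithmic factors, in terms of
\[
\Gamma=SAH^2\big(S+\sqrt S\,H\big).
\]
\begin{itemize}
\item We propose UCBVI-R, which takes no time horizon, accuracy or confidence level as input. It satisfies $\Pr(\Gap_T>\epsilon)=\tilde O(\Gamma/(\epsilon^2T))$ for all $T$ and all $\epsilon\in(0,1]$. The same bound holds for the stationary policy that it holds at time $T$, and its regret has the minimax leading term.
\item The upper bound rests on a smoothing theorem for arbitrary learning rules. If the agent's memory is rolled back at suitable random times, then a window of $h$ steps at time $T$ carries an $\tilde O((S+\sqrt S\,h)/T)$ fraction of the expected total cost. The size of the agent's memory does not enter.
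\item We show that every agent has $\Pr(\Gap_T>\epsilon)=\Omega(\min\{1,\Gamma/(\epsilon^2T)\})$ on some MDP. Hence $\tilde\Theta(\Gamma/(\epsilon^2\delta))$ steps are necessary and sufficient to be $\epsilon$-optimal with probability $1-\delta$. Up to logarithms, this exceeds the generative sample complexity by the factor $(\sqrt S+S/H)/\delta$.
\end{itemize}
Table~\ref{tab} places these results next to the known ones.

\noindent\textbf{Notation.} We write $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. A \emph{scale} is a number in $\{1,2,4,\dots\}$.

\section{Related Work}

\begin{table}[ht]
\centering
\caption{Minimax rates for discounted MDPs, up to logarithmic factors, for small $\epsilon,\delta$ and large $T$.}\label{tab}
\begin{tabular}{llcl}
\toprule
Access & Quantity & Rate & Source\\
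\midrule
Generative & samples until $\epsilon$-optimal & $SAH^3/\epsilon^2$ & \cite{azar,agarwal,li}\\
Online & number of steps with $\Gap_t>\epsilon$ & $SAH^3/\epsilon^2$ & \cite{lh12,zzj}\\
Online & average of $\EE[\Gap_t]$ over $t\le T$ & $\sqrt{SAH^3/T}$ & \cite{he}\\
\midrule
Online & $\EE[\Gap_T]$ & $\sqrt{(S^2AH^2+S^{3/2}AH^3)/T}$ & this work\\
Online & steps until $\Pr(\Gap_T>\epsilon)\le\delta$ & $(S^2AH^2+S^{3/2}AH^3)/(\epsilon^2\delta)$ & this work\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Cumulative Guarantees for Discounted MDPs.} The sample complexity of exploration is studied in \cite{kakade,lh12,zzj}, and discounted regret in \cite{liusu,he,jili,zamir}. The algorithm of Kearns and Singh \cite{ks} outputs a policy that is nearly optimal from its current state, but it chooses when to stop. None of these results controls a time fixed in advance.

\noindent\textbf{Last-Iterate Guarantees.} Convergence of $\EE[\Gap_T]$ to zero is called asymptotic discount optimality in adaptive control \cite{schal}. Closely related notions are studied for general environments in \cite{lh11,leike}. We are not aware of an earlier minimax rate for this convergence. Liu et al.\ \cite{uli} obtain last-iterate rates for bandits and episodic MDPs, where resets are available. The single-trajectory rates in \cite{nanda,ju} assume irreducibility or mixing and depend on the corresponding instance parameters.

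\noindent\textbf{Hitting Times of Markov Chains.} Norris, Peres and Zhai \cite{npz} show that an $S$-state chain first hits a given state at time $T$ with probability at most $S/T$, and $O(\sqrt S/T)$ if it is reversible. Our lower bound uses their two extremal chains: a pure-birth chain, and a cycle that they attribute to Kozma and Zeitouni. Conditioning on a loop-erased path also appears in their work. Their upper bounds do not apply here, because an MDP together with a learner is a chain with unboundedly many states.

\section{Preliminaries}

An MDP consists of finite sets $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in(0,1)$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, an unknown kernel $\PP$, and an initial state $s_1$. At step $t$ the agent chooses $a_t$, possibly at random, and observes $s_{t+1}\sim\PP(\cdot|s_t,a_t)$. We write $[\PP V](s,a)$ and $[\VV V](s,a)$ for the mean and variance of $V(s')$ under $s'\sim\PP(\cdot|s,a)$.

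Let $V^\pi$ be the value of a stationary policy $\pi$. The optimal values satisfy $Q^*=r+\gamma\PP V^*$ and $V^*(s)=\max_aQ^*(s,a)\in[0,H]$. Put
\[
\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad \sigma^2(s,a)=[\VV V^*](s,a).
\]
Let $\mathcal F_t$ be generated by $s_1,a_1,\dots,s_t$ and the agent's random choices before step $t$, and let $\EE_t=\EE[\,\cdot\,|\mathcal F_t]$. The agent's value at time $t$ is $V_t^{\rm alg}=\EE_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i})$. Telescoping the Bellman equation gives
\begin{equation}\label{eq:pd}
V^*(s_t)-V_t^{\rm alg}=\EE_t\sum_{i\ge0}\gamma^i\Delta(s_{t+i},a_{t+i}).
\end{equation}

\section{Main Results}

\subsection{Algorithm}

A \emph{record} $D$ is a finite list of transitions $(s,a,s')$. A \emph{rule} assigns a policy $\pi_D:\mathcal S\to\mathcal A$ to each record. UCBVI with Rollback (UCBVI-R) consists of an optimistic rule and a procedure that maintains the record.

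\paragraph{The rule.} The rule is a variant of UCBVI-$\gamma$ \cite{he}, with doubling updates as in \cite{jaksch} and a monotone Bernstein operator in the spirit of \cite{mvp}. The \emph{phase} of $D$ is $k(D)=\lfloor\log_2(|D|+1)\rfloor$, and we set $\beta_k=\log(7SA4^k)$. Let $N_D(s,a)$ be the largest scale not exceeding the number of transitions from $(s,a)$ in $D$, or $0$ if there are none. Let $\PP_D$ and $\VV_D$ be the empirical mean and variance over the first $N_D(s,a)$ of these transitions. For $Q\in[0,H]^{\mathcal S\times\mathcal A}$ and $V=\max_aQ(\cdot,a)$, define
\begin{equation}\label{eq:op}
[\mathcal T_DQ](s,a)=r(s,a)+\gamma\min_{0<\lambda\le1/(2H)}\Big\{[\PP_DV](s,a)+\lambda[\VV_DV](s,a)+\frac{4\beta_{k(D)}}{\lambda N_D(s,a)}\Big\},
\end{equation}
with $[\mathcal T_DQ](s,a)=H$ if $N_D(s,a)=0$. The derivative of the expression in braces with respect to $V(s')$ is $\PP_D(s'|s,a)\big(1+2\lambda(V(s')-[\PP_DV](s,a))\big)$. These numbers are nonnegative and sum to one. Hence $\mathcal T_D$ is monotone and is a $\gamma$-contraction.

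We define $Q_D$ recursively from $Q_\emptyset\equiv H$. Let $D^-$ be $D$ without its last entry. Call that entry a \emph{trigger} if $k(D)\ne k(D^-)$ or $N_D\ne N_{D^-}$.
\begin{itemize}
\item If it is not a trigger, set $Q_D=Q_{D^-}$.
\item If it is a trigger, start from $Q\equiv H$ when the phase has changed, and from $Q=Q_{D^-}$ otherwise. Repeat $Q\leftarrow\min\{Q,\mathcal T_DQ\}$ until $Q\le\mathcal T_DQ+2^{-k(D)}$, and let $Q_D$ be the result.
\end{itemize}
Let $V_D=\max_aQ_D(\cdot,a)$, and let $\pi_D$ be greedy for $Q_D$ with a fixed order for breaking ties.

\paragraph{The rollback.} An agent cannot prevent a late arrival in an unexplored region. It can only hope that the arrival is unlikely to happen just before time $T$. The environment has only $S$ states with which to keep time, but it can borrow the agent's counters. For example, an optimistic agent may abandon an action at a predictable moment.

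Algorithm~\ref{alg} prevents this. The agent occasionally saves its state and record, and restores the record when the state recurs. This inserts a random delay of which neither the environment nor the agent keeps a trace. If the state does not recur in time, the record is restored anyway, so the retained data are unbiased. The saves are governed by the distribution
\[
q_u=\frac{1}{16u(1+\log_2u)^2}\ \text{ for each scale }u,\qquad q_0=1-\sum_uq_u.
\]
Note that $\sum_u2uq_u\le1/4$ and $q_0\ge7/8$.

\begin{algorithm}[ht]
\caption{Rollback for a rule $D\mapsto\pi_D$ (UCBVI-R uses the rule above)}\label{alg}
\begin{algorithmic}[1]
\STATE Start with an empty record $D$ and an empty stack of checkpoints.
\FOR{$t=1,2,\dots$}
\STATE Draw an independent mark $\xi_t\sim q$. If $1\le\xi_t\le|D|$, push the checkpoint $(t,\xi_t,s_t,D)$.
\STATE Play $a_t=\pi_D(s_t)$, observe $s_{t+1}$, and append $(s_t,a_t,s_{t+1})$ to $D$.
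\STATE Call a checkpoint $(t',u,s,D')$ \emph{due} if $t+1-t'=2u$, or if $t+1-t'\ge u$ and $s_{t+1}=s$.
\STATE If some checkpoint is due, take the oldest due one, set $D\leftarrow D'$, and remove it and all younger checkpoints from the stack.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $D_t$ for the record at the start of step $t$, and $\pi_t=\pi_{D_t}$. Only the agent's memory is ever restored. The environment is never reset.

\paragraph{Computational complexity.} In $T$ steps, the expected number of triggers is $\tilde O(SA)$ (Appendix~\ref{app:total}). Each needs $\tilde O(H)$ sweeps, and a sweep costs $O(S^2A)$. A rollback deletes entries and retrieves a stored table. The expected running time is therefore $\tilde O(T+S^3A^2H)$.

\subsection{Last-Iterate Analysis}

\begin{definition}
The \emph{gap} at time $t$ is $\Gap_t=V^*(s_t)-V_t^{\rm alg}$. The regret of \cite{he} is $\mathrm{Regret}(T)=\sum_{t\le T}\Gap_t$.
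\end{definition}

\begin{theorem}\label{thm:upper}
Let $U=\log(4SAHT)$. On every MDP, for every $T\ge1$ and every $\epsilon\in(0,1]$, UCBVI-R satisfies
\[
\Pr(\Gap_T>\epsilon)\le\frac{CU^{11}\,\Gamma}{\epsilon^2T},\qquad \EE[\Gap_T]=\tilde O\Big(\sqrt{\Gamma/T}+\Gamma/T\Big).
\]
Both bounds also hold with $V^*(s_T)-V^{\pi_T}(s_T)$ in place of $\Gap_T$. Moreover,
\[
\EE[\mathrm{Regret}(T)]=\tilde O\big(\sqrt{SAH^3T}+SAH^3\big).
\]
\end{theorem}

\begin{remark}
One may therefore stop the learning at any time chosen independently of the run, and deploy the current stationary policy from the current state. The regret bound shows that this costs only logarithmic factors in the leading term of the regret.
\end{remark}

The main tool holds for every rule. Let the \emph{configuration} $X_t$ consist of $s_t$, $D_t$ and the stack at the start of step $t$, with each time stamp $t'$ replaced by the age $t-t'$. Then $(X_t)$ is a time-homogeneous Markov chain on a countable space.

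\begin{theorem}[Smoothing]\label{thm:smooth}
Run Algorithm~\ref{alg} with any rule on any MDP with $S$ states. Let $c_t=c(X_t,X_{t+1})$, where $c$ takes values in $[0,B]$. For all integers $1\le h\le T$, with $L=\lceil\log_2(2T)\rceil$,
\[
\sum_{t=T}^{T+h-1}\EE[c_t]\le CL^7\,\frac{S+\sqrt S\,h}{T}\Big(B+\sum_{t=1}^{3T}\EE[c_t]\Big).
\]
\end{theorem}

The next theorem shows that both terms of $\Gamma$ are necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $S\ge8$, $A\ge2$, $\gamma\ge1/2$, $0<\epsilon\le2^{-14}H$ and $T\ge1$. For every agent, which may depend on all these parameters, there is an MDP on which
\[
\Pr(\Gap_T>\epsilon)\ge c_0\min\Big\{1,\frac{\Gamma}{\epsilon^2T}\Big\}.
\]
In particular, some MDP has $\EE[\Gap_T]=\Omega(\min\{H,\sqrt{\Gamma/T}\})$.
\end{theorem}

\begin{remark}
For $\epsilon\le\min\{1,2^{-14}H\}$, the two tail bounds match at every $T$ up to logarithmic factors. For such $\epsilon$ and $\delta<c_0$, the earliest possible deadline for $\Pr(\Gap_T>\epsilon)\le\delta$ is $\tilde\Theta(\Gamma/(\epsilon^2\delta))$. The minimax expected gap is $\tilde\Theta(\sqrt{\Gamma/T})$ for $T\ge\Gamma$. The lower bound also covers an agent that outputs a stationary policy at time $T$, since that agent could follow its output from then on.
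\end{remark}

\section{Proof of the Main Results}

This section derives the three theorems from lemmas that are proved in the appendix.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Fix $\epsilon\in(0,1]$, and put $\lambda=\epsilon/(40H^2)$ and $\bar\gamma=1-1/(2H)$. Let $W_D=(V_D-V^*)_+$. With $a=\pi_D(s)$, define
\[
\err(s,D)=\Big(W_D(s)+\Delta(s,a)-\bar\gamma[\PP W_D](s,a)-4\lambda\sigma^2(s,a)\Big)_+\in[0,H].
\]
We use the cost and its discounted sum
\[
c_t=\err(s_t,D_t)+H\ind\{Q_{D_{t+1}}\ne Q_{D_t}\}\in[0,2H],\qquad G_t=\EE_t\sum_{i\ge0}\bar\gamma^ic_{t+i}.
\]
The first lemma bounds the gap by the cost of the near future. The second bounds the total cost.

\begin{lemma}\label{lem:gap}
Both $\Gap_t$ and $V^*(s_t)-V^{\pi_t}(s_t)$ are at most $\epsilon/2+2G_t$.
\end{lemma}

\begin{lemma}\label{lem:total}
For every $T'\ge1$, we have $\sum_{t\le T'}\EE[c_t]\le CSA\log^3(4SAT')/\lambda$.
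\end{lemma}

Let $h=\lceil2H\log(HT)\rceil$. The terms of $G_t$ with $i\ge h$ sum to at most $4H^2\bar\gamma^h\le4H/T$. If $h\le T$, then Theorem~\ref{thm:smooth} and Lemma~\ref{lem:total} give
\begin{equation}\label{eq:G}
\EE[G_T]\le\frac{4H}T+CU^7\,\frac{S+\sqrt S\,h}{T}\cdot\frac{SAH^2U^3}{\epsilon}\le\frac{CU^{11}\Gamma}{\epsilon T}.
\end{equation}
If $h>T$, the final bound in \eqref{eq:G} still holds, because $G_T\le4H^2$, $\Gamma\ge H^3$ and $T\le CHU$.

By Lemma~\ref{lem:gap}, either gap can exceed $\epsilon$ only if $G_T>\epsilon/4$. Markov's inequality and \eqref{eq:G} prove the tail bound. Taking expectations in Lemma~\ref{lem:gap} with $\epsilon=\min\{1,\sqrt{\Gamma/T}\}$ proves the bound on the mean. Finally,
\[
\EE[\mathrm{Regret}(T)]\le\frac{\epsilon T}2+4H\sum_{t\le T+h}\EE[c_t]+8H=\frac{\epsilon T}2+\tilde O\Big(\frac{SAH^3}\epsilon\Big),
\]
and we take $\epsilon=\min\{1,\sqrt{SAH^3/T}\}$. These choices are allowed because the algorithm does not depend on $\epsilon$. \qed

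\subsection{Proof of Theorem \ref{thm:smooth}}\label{sec:smooth}

We find a stopping time $\tau$, usually at most $T$, that remains spread out even when $X_\tau$ is known. Everything after $\tau$ is then shifted by a random amount.

We may assume $T\ge C_0SL^7$ for a large absolute constant $C_0$, since otherwise the factor in front of the parenthesis can be taken to be at least one. Put
\[
m=\lfloor T/(4L)\rfloor,\qquad M=\frac{m}{256L^3},\qquad R=\text{the smallest scale that is at least }8TS/m.
\]
Then $M\ge T/(2048L^4)$ and $R\le128SL\le M$.

A \emph{round} begins at every step that starts with an empty stack. There are two kinds.
\begin{itemize}
\item If no checkpoint is pushed, the round is a single \emph{kept step}. Its transition stays in the record forever.
\item If a checkpoint of scale $u$ is pushed, the round lasts until that checkpoint is due, and it leaves the record unchanged. It is a \emph{loop} if its length is less than $2u$.
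\end{itemize}
A loop ends at the pair $(s,D)$ at which it began. Let $\mu_z(\ell)$ be the probability that a round started at $z=(s,D)$ is a loop of length $\ell$. Let $\tau_j$ be the time of the $j$-th kept step and $Z_j=(s_{\tau_j},D_{\tau_j})$, so that $|D_{\tau_j}|=j-1$. Define
\[
\tau=\tau_{2m}+1,\qquad \nu=\sum_{j=m+1}^{2m}\mu_{Z_j}.
\]
The \emph{skeleton} $\Sigma$ lists the rounds before $\tau$ that are not loops, each with its kind, length and final pair $(s,D)$. Both $\nu$ and $X_\tau$ are functions of $\Sigma$.

\begin{lemma}\label{lem:tau}
$\Pr(\tau>T)\le C/T$.
\end{lemma}

Given the skeleton, the loops are independent delays, which yields the following bound.

\begin{lemma}\label{lem:char}
For all real $\theta$, we have $\big|\EE[e^{\mathrm i\theta\tau}|\Sigma]\big|\le\exp\big(-\frac12\sum_\ell\nu(\ell)(1-\cos\theta\ell)\big)$.
\end{lemma}

Call a scale $u$ \emph{heavy} if $\nu([u,2u))\ge M/u$. Call $\nu$ \emph{well spread} if there is a heavy scale $u_0\le R$ such that, for every scale $g\ge u_0$ with $gR/u_0\le M$, the interval $[g,gR/u_0]$ contains a heavy scale. The next lemma is where the number of states is used.

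\begin{lemma}\label{lem:spread}
The measure $\nu$ is well spread with probability at least $1-C/T$.
\end{lemma}

\begin{lemma}\label{lem:anti}
If $\nu$ is well spread, then $\Pr(t\le\tau<t+h\,|\,\Sigma)\le CL^7(S+\sqrt S\,h)/T$ for every integer $t$.
\end{lemma}

On the event $\tau\le T$, we have
\[
\sum_{t=T}^{T+h-1}c_t=\sum_{i=0}^{2T-1}c_{\tau+i}\,\ind\{T-i\le\tau<T-i+h\}.
\]
By the strong Markov property, and since $X_\tau$ is a function of $\Sigma$, the sequence $(c_{\tau+i})_{i\ge0}$ is independent of $\tau$ given $\Sigma$. Lemmas~\ref{lem:tau}, \ref{lem:spread} and~\ref{lem:anti} therefore give
\[
\sum_{t=T}^{T+h-1}\EE[c_t]\le\frac{ChB}T+CL^7\,\frac{S+\sqrt S\,h}T\;\EE\sum_{i=0}^{2T-1}c_{\tau+i}.
\]
The last expectation is at most $\sum_{t\le3T}\EE[c_t]+2TB\Pr(\tau>T)$. Another use of Lemma~\ref{lem:tau} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

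The hard MDPs make the agent wait, and then present a learning problem shortly before time $T$. Let $n=\lfloor S/4\rfloor\ge2$ and $\alpha=1024\epsilon/H\le1/16$. There are waiting states $\mathsf w_1,\dots,\mathsf w_n$, decision states $\mathsf x_1,\dots,\mathsf x_n$, good states $\mathsf g_j$ and bad states $\mathsf b_j$. Any remaining states are unreachable. The reward is $1$ in good states and $0$ elsewhere.

The MDP is indexed by $\mathbf a^*\in\mathcal A^n$. From $\mathsf x_i$, action $a$ leads to $\mathsf g_1$ with probability $\frac12+\alpha\ind\{a=a_i^*\}$, and otherwise to $\mathsf b_1$. No other transition depends on the action. To \emph{release} means to move to a uniformly random decision state. We use one of two families, each with a parameter $\rho\in(0,1]$.
\begin{itemize}
\item \emph{Lazy family, if $S<16H^2$.} Each of $\mathsf g_1$ and $\mathsf b_1$ stays put with probability $\gamma$ and otherwise releases. State $\mathsf w_i$ stays put with probability $1-\rho$. Otherwise it moves to $\mathsf w_{i+1}$, or releases if $i=n$. Set $p=H$.
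\item \emph{Periodic family, if $S\ge16H^2$.} The paths $\mathsf g_1\to\dots\to\mathsf g_{n-1}$ and $\mathsf b_1\to\dots\to\mathsf b_{n-1}$ are deterministic, and their last states release. The path $\mathsf w_1\to\dots\to\mathsf w_n$ is deterministic. State $\mathsf w_n$ releases with probability $\rho$ and otherwise returns to $\mathsf w_1$. Set $p=n$.
\end{itemize}
The difference $V^*(\mathsf g_1)-V^*(\mathsf b_1)$ equals $1/(1-\gamma^2)$ in the lazy family. It equals $(1-\gamma^{n-1})H$ in the periodic family, where $n-1\ge H$. In both cases it is at least $H/2$, so
\begin{equation}\label{eq:actiongap}
\Delta(\mathsf x_i,a)\ge\alpha H/4\qquad\text{for }a\ne a_i^*.
\end{equation}

The \emph{schedule} is the state sequence with $\mathsf g_j$ and $\mathsf b_j$ identified for each $j$. It is a Markov chain that depends on neither the actions nor $\mathbf a^*$, so it may be drawn in advance. Let $t_0$ be the first time at a decision state, and define
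\[
N=\frac{pnA}{256\alpha^2}\ge4n,\qquad \mathcal R=\{T-N\le t_0\le T\}\in\mathcal F_T.
\]

\begin{lemma}\label{lem:arrive}
One can choose $\rho$ and $s_1$ so that the following holds with an absolute constant $c_1>0$. In the lazy family, $\Pr(\mathcal R)\ge c_1\min\{1,\sqrt nN/T\}$. In the periodic family, $\Pr(\mathcal R)\ge c_1\min\{1,N/T\}$, and $s_T$ is a decision state on $\mathcal R$.
\end{lemma}

Let $\Pr^*$ and $\EE^*$ include the average over a uniformly random $\mathbf a^*$.

\begin{lemma}\label{lem:test}
With these choices, every agent has $\Pr^*(\Gap_T>\epsilon)\ge\Pr(\mathcal R)/16$.
\end{lemma}

In the lazy family, $\sqrt nN=\Omega(S^{3/2}AH^3/\epsilon^2)$. In the periodic family, $N=\Omega(S^2AH^2/\epsilon^2)$. By the condition on $S$ in each case, these quantities are $\Omega(\Gamma/\epsilon^2)$. Some $\mathbf a^*$ is at least as bad as the average, which proves the tail bound. Taking $\epsilon=\min\{2^{-14}H,\sqrt{\Gamma/T}\}$ gives the bound on the mean. \qed

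\section{Conclusions and Future Work}

An agent on a single trajectory can meet a deadline without any assumption on the dynamics. The earliest deadline is $\tilde\Theta(\Gamma/(\epsilon^2\delta))$, and one algorithm meets it for all accuracies $\epsilon\le1$ and all confidence levels. Our lower bound extends to $\epsilon$ of order $H$, but we have not proved a matching upper bound for $\epsilon>1$. The restriction comes from Lemma~\ref{lem:total} and not from the smoothing theorem. We have also not optimized the logarithmic factors.

\appendix

\section{More Discussion of the Last-Iterate Criterion}

\subsection{Randomization Is Necessary}

The following argument is in the spirit of the impossibility results of \cite{lh11}. It applies to UCBVI-$\gamma$ with fixed inputs and deterministic tie-breaking.

\begin{proposition}\label{prop:det}
For every deterministic agent, there is an MDP with three states and two actions on which $\limsup_{T\to\infty}\Pr(\Gap_T\ge\gamma/4)>0$.
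\end{proposition}

\begin{proof}
States $\mathsf g$ and $\mathsf b$ have rewards $1$ and $0$, and both lead to the initial state $\mathsf x$. At $\mathsf x$, action $1$ has reward $\gamma/4$ and leads to $\mathsf b$. Action $2$ has reward $0$. In the first MDP it leads to $\mathsf b$, and in the second it leads to $\mathsf g$ or $\mathsf b$ with equal probability. Thus $\Delta(\mathsf x,2)=\gamma/4$ in the first MDP, and $\Delta(\mathsf x,1)=\gamma/4$ in the second.

The trajectory in the first MDP is deterministic. If it uses action $2$ at $\mathsf x$ infinitely often, the claim follows from \eqref{eq:pd}. If it does so only $j$ times, the same infinite trajectory has probability $2^{-j}$ in the second MDP. On that trajectory, $\Gap_T\ge\gamma/4$ for all large odd $T$.
\end{proof}

\subsection{The Guarantee Cannot Hold for All Times Jointly}

With resets, a last-iterate bound can hold for all times on a single event of high probability \cite{uli}. On one trajectory this is impossible. In the lazy family started at $\mathsf w_1$, the time $t_0$ exceeds any given deadline with probability tending to one as $\rho\to0$. At time $t_0$ the agent knows nothing about $\mathbf a^*$, so its action is wrong with $\Pr^*$-probability at least $1/2$. By \eqref{eq:pd} and \eqref{eq:actiongap}, $\Pr^*(\Gap_{t_0}\ge\alpha H/16)\ge1/4$.

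\section{Proof of Lemmas in Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:gap}}

Write $W_t=W_{D_t}$, $\Delta_t=\Delta(s_t,a_t)$ and $\sigma_t^2=\sigma^2(s_t,a_t)$. We have $W_t\le W_{t+1}+H\ind\{Q_{D_{t+1}}\ne Q_{D_t}\}$. By the definition of $\err$,
\[
W_t(s_t)+\Delta_t\le\bar\gamma\,\EE_t[W_{t+1}(s_{t+1})]+4\lambda\sigma_t^2+\EE_t[c_t].
\]
Iterating, and using \eqref{eq:pd}, $\gamma\le\bar\gamma$ and $0\le W_t\le H$, we obtain
\[
\Gap_t\le\EE_t\sum_{i\ge0}\bar\gamma^i\Delta_{t+i}\le4\lambda\,\EE_t\sum_{i\ge0}\bar\gamma^i\sigma_{t+i}^2+G_t.
\]
We bound the variances by the usual total variance argument \cite{azar,lh12}. Let $f=H-V^*$. Since $V^*(s)\ge\gamma[\PP V^*](s,a)\ge[\PP V^*](s,a)-1$, we have $[\PP f](s,a)\ge(f(s)-1)_+$. Hence $\sigma^2(s,a)\le[\PP f^2](s,a)-f(s)^2+2H$. Summation by parts gives
\[
\EE_t\sum_{i\ge0}\bar\gamma^i\sigma_{t+i}^2\le H^2+\frac{2H}{1-\bar\gamma}=5H^2.
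\]
Thus $\Gap_t\le20\lambda H^2+G_t=\epsilon/2+G_t$.

The agent follows $\pi_t$ until its table $Q$ first changes. Therefore
\[
V_t^{\rm alg}-V^{\pi_t}(s_t)\le H\,\EE_t\sum_{i\ge0}\gamma^{i+1}\ind\{Q_{D_{t+i+1}}\ne Q_{D_{t+i}}\}\le G_t,
\]
which proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:total}}\label{app:total}

We use the kept steps and the pairs $Z_j$ defined in Section~\ref{sec:smooth}. First we show that the discarded steps cost only a constant factor.

\begin{lemma}\label{lem:kept}
For every $F\ge0$, we have $\sum_{t\le T'}\EE[F(s_t,D_t)]\le2\,\EE\sum_{j\le T'}F(Z_j)$.
\end{lemma}

\begin{proof}
Fix $t$. An outcome $\omega=(s_1,\dots,s_t;\xi_1,\dots,\xi_t)$ determines $D_1,\dots,D_t$ and has probability
\[
\prod_{i\le t}q_{\xi_i}\prod_{i<t}\PP\big(s_{i+1}|s_i,\pi_{D_i}(s_i)\big).
\]
Obtain $\omega^0$ by setting to zero the marks of the checkpoints that are on the stack when $a_t$ is played. None of these has yet been due, so none has affected a record or another checkpoint. Hence $\omega^0$ has the same records as $\omega$, and step $t$ is kept in $\omega^0$.

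Every preimage of $\omega^0$ arises by replacing some zero marks $\xi_i$ by scales $u$ with $2u>t-i$. The total probability of the preimages is thus at most $\Pr(\omega^0)$ times
\[
\prod_{i\le t}\Big(1+\sum_{u:\,2u>t-i}\frac{q_u}{q_0}\Big)\le\exp\Big(\sum_u\frac{2uq_u}{q_0}\Big)\le e^{2/7}<2.
\]
So $\EE[F(s_t,D_t)]\le2\EE[F(s_t,D_t)\ind\{t\text{ is kept}\}]$. Summing over $t\le T'$ proves the claim.
\end{proof}

\paragraph{Changes of the table.} Let $\chi(s,D)$ indicate that a transition from $(s,\pi_D(s))$ would be a trigger if appended to $D$. This does not depend on the next state. A step that changes $Q$ either appends a trigger or deletes one, and each entry is deleted at most once. The number of changes up to time $T'$ is therefore at most $2\sum_{t\le T'}\chi(s_t,D_t)$. The first $T'$ kept steps contain at most $(SA+1)(1+\log_2T')$ triggers. By Lemma~\ref{lem:kept}, the changes contribute at most $CHSA\log(2T')$ to the expected cost. By the same lemma, it remains to bound $\EE\sum_{j\le T'}\err(Z_j)$.

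\paragraph{Concentration.} Whether a step is kept is decided before its next state is drawn. We may therefore generate the kept transitions from independent tables of i.i.d.\ samples, one table for each pair $(s,a)$. The record $D_{\tau_j}$ consists exactly of the earlier kept transitions. Let $\PP_u$ and $\VV_u$ denote the empirical mean and variance over the first $u$ entries of a table.

Fix a phase $k$, and put $\beta=\beta_k$ and $\eta=1/(8H)$. For each pair and each scale $u\le2^k$, with probability at least $1-6e^{-\beta}$,
\begin{equation}\label{eq:bern}
|(\PP_u-\PP)V^*|\le\sqrt{2\sigma^2\beta/u}+H\beta/u,\qquad|\VV_uV^*-\sigma^2|\le\sigma^2/2+4H^2\beta/u.
\end{equation}
The first bound is Bernstein's inequality. For the second, write $\VV_uV^*=\PP_uY-((\PP_u-\PP)V^*)^2$, where $Y=(V^*-\PP V^*)^2\in[0,H^2]$ has mean $\sigma^2$ and variance at most $H^2\sigma^2$. Then apply Bernstein's inequality to $Y$ and Hoeffding's inequality to $V^*$.

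We also need a bound for data-dependent functions. As in \cite{zcld}, we sum over all pairs before taking a union bound. For a set $E\subseteq\mathcal S$, let
\[
d_u(E|s,a)=u\big(\PP_u(E|s,a)-(1+\eta)\PP(E|s,a)\big).
\]
Since $e^\eta-1\le\eta(1+\eta)$, we have $\EE[e^{\eta d_u(E|s,a)}]\le1$. Let $\mathcal C$ be the family of the $S+1$ initial segments of an ordering of $\mathcal S$, including the empty set. By independence of the tables,
\[
\EE\exp\Big(\eta\sum_{s,a}\max_{E\in\mathcal C}d_u(E|s,a)\Big)\le(S+1)^{SA}.
\]
There are $S!$ orderings. With probability at least $1-e^{-\beta}$, all of them satisfy
\begin{equation}\label{eq:chain}
\sum_{s,a}\max_{E\in\mathcal C}d_u(E|s,a)\le\frac{SA\log(S+1)+S\log S+\beta}{\eta}\le24HSA\beta.
\end{equation}
Let $\mathcal E_k$ be the event that \eqref{eq:bern} and \eqref{eq:chain} hold for all pairs, all orderings and all scales $u\le2^k$. Then $\Pr(\mathcal E_k^c)\le7SA(k+1)e^{-\beta}\le2^{-k}$. Phase $k$ contains $2^k$ kept steps, so $\mathcal E_k^c$ contributes at most $H$ to their expected total error. From now on, assume $\mathcal E_k$.

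\paragraph{Optimism.} For $0<\lambda'\le1/(2H)$ and $b=\beta/(\lambda'u)$, the bounds \eqref{eq:bern} imply
\begin{equation}\label{eq:lin}
|(\PP_u-\PP)V^*|\le\tfrac12\lambda'\sigma^2+\tfrac32b,\qquad\lambda'|\VV_uV^*-\sigma^2|\le\tfrac12\lambda'\sigma^2+b.
\end{equation}
Hence $\PP_uV^*+\lambda'\VV_uV^*+4b\ge\PP V^*$. So $\mathcal T_DQ^*\ge Q^*$ for each record $D=D_{\tau_j}$ of phase $k$. The phase starts from $Q\equiv H$, and $\mathcal T_D$ is monotone. It follows that $Q_D\ge Q^*$ throughout the phase. Thus $W_D=V_D-V^*$, and by construction this function is nonincreasing along the kept steps of the phase.

\paragraph{The error of one step.} Let $(s,D)=Z_j$ belong to phase $k$, and let $a=\pi_D(s)$ and $u=N_D(s,a)$. At most $SA$ kept steps have $u=0$, and each has error at most $H$. Suppose $u\ge1$. We use $Q_D\le\mathcal T_DQ_D+2^{-k}$ with our value of $\lambda$ in \eqref{eq:op}, the inequality $\VV_uV_D\le2\VV_uV^*+2H\PP_uW_D$, and \eqref{eq:lin}. They give
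\[
W_D(s)+\Delta(s,a)=Q_D(s,a)-Q^*(s,a)\le\gamma(1+2\lambda H)\PP_uW_D+4\lambda\sigma^2+\frac{8\beta}{\lambda u}+2^{-k}.
\]
Since $\epsilon\le1$, we have $2\lambda H\le\eta$. Also $\gamma(1+\eta)^2\le\bar\gamma$. Therefore
\begin{align}
\err(s,D)&\le\big(\PP_uW_D-(1+\eta)\PP W_D\big)_++\frac{8\beta}{\lambda u}+2^{-k}\notag\\
&\le\frac1u\int_0^Hd_u\big(\{W_D>y\}\,|\,s,a\big)_+\,dy+\frac{8\beta}{\lambda u}+2^{-k}.\label{eq:onestep}
\end{align}

\paragraph{Summation.} Each pair is played in at most $u$ kept steps while $N_D(s,a)=u$. For fixed $y$, the sets $\{W_D>y\}$ at the kept steps of the phase are nested, so they are initial segments of one ordering. By \eqref{eq:chain}, the first terms of \eqref{eq:onestep} sum over the phase to at most $24H^2SA\beta(k+1)$. The second terms sum to at most $8SA\beta(k+1)/\lambda$, and the third terms to at most $1$.

Since $H^2\le1/\lambda$, phase $k$ has expected total error at most $CSA\beta_k(k+1)/\lambda$. Summing over $k\le\log_2T'$ proves Lemma~\ref{lem:total}. \qed

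\section{Proof of Lemmas in Section \ref{sec:smooth}}

\subsection{Proof of Lemma \ref{lem:tau}}

The marks $\zeta_1,\zeta_2,\dots$ drawn at the beginnings of rounds are i.i.d.\ with law $q$. By Hoeffding's inequality, at least $2m$ of the first $4m$ are zero, except with probability $e^{-m}\le1/T$. In that case at most $4m$ rounds precede $\tau$.

A round before $\tau$ starts with $|D|<2m$. If it is the $i$-th round, its length is therefore at most
\[
\ell_i=1+2\zeta_i\ind\{\zeta_i<2m\}\le4m,\qquad\text{where }\EE[\ell_i]\le5/4.
\]
Since $e^x\le1+2x$ on $[0,1]$, we get $\EE\exp(\sum_{i\le4m}\ell_i/(4m))\le e^{5/2}$. Hence $\Pr(\sum_{i\le4m}\ell_i\ge T)\le e^{5/2-L}\le C/T$. As $\tau-1$ is the total length of the rounds before $\tau$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:char}}

The law of a round depends only on the pair $(s,D)$ at which it starts, and a loop leaves that pair unchanged. Fix a skeleton whose rounds start at $z_1,z_2,\dots$. The sequences of rounds with this skeleton are obtained by inserting, before the $i$-th skeleton round, an arbitrary finite sequence of loops at $z_i$. The probability of such a sequence is the product of the probabilities of its rounds.

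Given $\Sigma$, the time $\tau$ is therefore a constant plus a sum of independent variables, one for each skeleton round. Write $\hat\mu_z(\theta)=\sum_\ell\mu_z(\ell)e^{\mathrm i\theta\ell}$. The variable attached to $z$ has characteristic function $(1-\hat\mu_z(0))/(1-\hat\mu_z(\theta))$. Put $\psi=\sum_\ell\mu_z(\ell)(1-\cos\theta\ell)\le1/4$. Taking the real part of the denominator gives
\[
\Big|\frac{1-\hat\mu_z(0)}{1-\hat\mu_z(\theta)}\Big|\le\frac{1-\hat\mu_z(0)}{1-\hat\mu_z(0)+\psi}\le\frac1{1+\psi}\le e^{-\psi/2}.
\]
Multiply these bounds over the kept steps $m+1,\dots,2m$, and bound the other factors by one. \qed

\subsection{Proof of Lemma \ref{lem:spread}}

In this proof, $j$ ranges over $m<j\le2m$. Say that $j$ \emph{returns at lag} $\ell\ge1$ if $s_{\tau_j+\ell}=s_{\tau_j}$. Let $I_{j,u}$ indicate that $j$ returns at some lag in $[u,2u)$. Call a scale $u$ \emph{frequent} if $\sum_jI_{j,u}\ge m/(4L)$. There are at most $L$ scales up to $T$.

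\paragraph{Frequent scales are heavy.} Let $\mathcal H_j$ be generated by everything up to and including the mark at time $\tau_j$, and let $p_{j,u}=\EE[I_{j,u}|\mathcal H_j]$. For each scale $u\le M$, we claim that
\begin{equation}\label{eq:couple}
\mu_{Z_j}([u,2u))=q_u\,p_{j,u}.
\end{equation}
Indeed, a loop with length in $[u,2u)$ must start with the mark $u$. This mark does push a checkpoint, because $u\le m\le|D_{\tau_j}|$. The checkpoint has no effect until it is due. Until then, the states evolve exactly as they do after a kept step from $Z_j$. The round is a loop if and only if its initial state recurs at a lag in $[u,2u)$. This proves \eqref{eq:couple}.

Next, $\EE[\exp(I_{j,u}-2p_{j,u})|\mathcal H_j]\le1$. Also $I_{j,u}$ is $\mathcal H_{j+2u}$-measurable, since $\tau_{j+2u}\ge\tau_j+2u$. So the sum of $I_{j,u}-2p_{j,u}$ over one residue class of $j$ modulo $2u$ has exponential moment at most one. By convexity,
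\[
\EE\exp\Big(\frac1{2u}\sum_j(I_{j,u}-2p_{j,u})\Big)\le1.
\]
With probability at least $1-Le^{-2L}\ge1-1/T$, all scales $u\le M$ therefore satisfy
\[
\sum_jI_{j,u}\le2\sum_jp_{j,u}+4uL.
\]
Here $4uL\le m/(8L)$. On this event, a frequent scale $u\le M$ has $\sum_jp_{j,u}\ge m/(16L)$. Since $q_u\ge1/(16uL^2)$, identity \eqref{eq:couple} gives $\nu([u,2u))\ge M/u$. Thus $u$ is heavy.

\paragraph{Frequent scales have short gaps.} Assume $\tau\le T$. Let $v\le g$ be scales such that no scale below $v$ is frequent, and suppose that $v\le R$ and $w:=gR/v\le M$. We show that some scale in $[g,w)$ is frequent.

Discard the indices that return at a lag less than $v$. There are at most $m/4$ of them. Cut $\{1,\dots,T\}$ into at most $2T/w$ blocks of at most $w$ consecutive times. Group the remaining indices by the block of $\tau_j$ and the state $s_{\tau_j}$. Within a group, consecutive times are at least $v$ apart. Hence every index except the last $g/v$ of its group returns at a lag in $[g,w)$. The number of exceptions is at most
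\[
\frac{2T}w\cdot S\cdot\frac gv=\frac{2TS}R\le\frac m4.
\]
So at least $m/2$ indices return at a lag in $[g,w)$, and one of the at most $L$ scales in this interval is frequent.

Taking $v=g=1$ shows that the smallest frequent scale $u_0$ is less than $R\le M$. Taking $v=u_0$ gives a frequent scale in $[g,gR/u_0)$ whenever $g\ge u_0$ and $gR/u_0\le M$. On the event of the previous paragraph, all these scales are heavy. Together with Lemma~\ref{lem:tau}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:anti}}

We use Esseen's inequality \cite{esseen}: if a real random variable $Y$ has characteristic function $\phi$, then for every $h'>0$,
\[
\sup_x\Pr(x\le Y\le x+h')\le Ch'\int_0^{1/h'}|\phi(\theta)|\,d\theta.
\]
Apply it to the law of $\tau$ given $\Sigma$, with $h'$ the smallest scale that is at least $\max\{h,u_0\}$. Put $\Lambda=R/u_0$ and $v_*=M/\sqrt{48\Lambda L}$. Split the integral into the intervals $J_v=[1/(2v),1/v]$, for scales $v\ge h'$. The intervals with $v>v_*$ have total length at most $1/v_*$. There are at most $L$ others.

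Fix a scale $v$ with $h'\le v\le v_*$. We claim that some heavy scale $u$ satisfies
\[
\text{(i)}\quad 24Lv^2/M\le u\le v\qquad\text{or}\qquad\text{(ii)}\quad v<u\le48\Lambda Lv^2/M.
\]
If $u_0\ge24Lv^2/M$, then $u_0$ satisfies (i). Otherwise, let $g$ be the smallest scale that is at least $24Lv^2/M$. Then $u_0<g\le48Lv^2/M$, and $\Lambda g\le M$ because $v\le v_*$. Since $\nu$ is well spread, there is a heavy $u\in[g,\Lambda g]$, and it satisfies (i) or (ii).

In case (i), every $\theta\in J_v$ and $\ell\in[u,2u)$ satisfy $u/(2v)\le\theta\ell\le2$. Since $1-\cos x\ge x^2/3$ on $[0,2]$, Lemma~\ref{lem:char} gives
\[
|\phi(\theta)|\le\exp\Big(-\frac{Mu}{24v^2}\Big)\le e^{-L}\le\frac1M.
\]

In case (ii), let $\kappa=\nu([u,2u))\ge M/u$. Lemma~\ref{lem:char} and Jensen's inequality give
\[
|\phi(\theta)|\le\sum_{u\le\ell<2u}\frac{\nu(\ell)}\kappa\,e^{-\kappa(1-\cos\theta\ell)/2}.
\]
The integral of $e^{-\kappa(1-\cos x)/2}$ over one period is at most $C/\sqrt\kappa$. Each $\ell$ in the sum exceeds $v$, so $[0,\ell/v]$ meets at most $C\ell/v$ periods. Substituting $x=\theta\ell$ yields
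\[
\int_{J_v}|\phi(\theta)|\,d\theta\le\frac C{v\sqrt\kappa}\le\frac Cv\sqrt{\frac uM}\le\frac{C\sqrt{\Lambda L}}M.
\]

Adding all the intervals, the probability in the lemma is at most $Ch'\sqrt\Lambda\,L^{3/2}/M$. Finally, $1\le u_0\le R\le128SL$ gives
\[
h'\sqrt\Lambda\le2(h+u_0)\sqrt{R/u_0}\le2\big(h\sqrt R+R\big)\le CL\big(S+\sqrt S\,h\big).
\]
Since $M\ge T/(2048L^4)$, the lemma follows. \qed

\section{Proof of Lemmas in Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:arrive}}

\paragraph{Lazy family.} If $T\le N$, start at $\mathsf x_1$, so that $\Pr(\mathcal R)=1$. Otherwise let $T'=T-1\ge4n$, start at $\mathsf w_1$, and take $\rho=n/T'\le1/4$. Then $t_0-1$ is the time of the $n$-th success in Bernoulli$(\rho)$ trials. For an integer $t$ with $T'-T'/(2\sqrt n)\le t\le T'$,
\[
\Pr(t_0-1=t)=\frac nt\Pr\big(\mathrm{Bin}(t,\rho)=n\big)=\frac nt\Pr\big(\mathrm{Bin}(t,n/t)=n\big)\,e^{-t\,\mathrm{kl}(n/t,\rho)},
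\]
where $\mathrm{kl}$ is the Bernoulli relative entropy. The law $\mathrm{Bin}(t,n/t)$ has mode $n$ and variance at most $n$. By Chebyshev's inequality, its mass at $n$ is $\Omega(1/\sqrt n)$. Moreover,
\[
t\,\mathrm{kl}(n/t,\rho)\le\frac{t(n/t-\rho)^2}{\rho(1-\rho)}=\frac{n(T'-t)^2}{tT'(1-\rho)}\le1.
\]
So each such $t$ has probability $\Omega(\sqrt n/T)$. At least $\min\{N,T'/(2\sqrt n)\}$ of these values belong to the event $\mathcal R$, which proves the bound.

\paragraph{Periodic family.} If $T=1$, start at $\mathsf x_1$. Otherwise write $T-2=jn+i$ with $0\le i<n$, start at $\mathsf w_{n-i}$, and take $\rho=1/(j+1)$. For $0\le l\le j$, we have $t_0=T-(j-l)n$ with probability $\rho(1-\rho)^l\ge1/(e(j+1))$. Therefore
\[
\Pr(\mathcal R)\ge\frac{\min\{j+1,N/n\}}{e(j+1)}\ge\frac1e\min\Big\{1,\frac N{T+n}\Big\}\ge\frac1{2e}\min\Big\{1,\frac NT\Big\}.
\]
From time $t_0$ on, decision states occur exactly every $n$ steps. So $s_T$ is a decision state on $\mathcal R$. \qed

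\subsection{Proof of Lemma \ref{lem:test}}

Let $t_*$ be the first time at or after $T$ at a decision state. Let $\mathsf x_{i_*}$ be that state, and let $K$ be the number of earlier visits to it. These are functions of the schedule. Define
\[
\mathcal B=\{t_*\le T+2H,\ K\le A/(32\alpha^2)\}.
\]

We first show that $\Pr(\mathcal B|\mathcal R)\ge1/2$. Condition on $\mathcal R$. In the periodic family, $t_*=T$. In the lazy family, $t_*>T+2H$ has probability at most $\gamma^{2H-1}\le e^{-3/2}<1/4$. In both families, the expected number of visits to decision states before $T$ is at most $1+N/p\le2N/p$. If $t_*=1$, then $K=0$. Otherwise $i_*$ is uniform given the earlier schedule. Hence $\EE[K|\mathcal R]\le2N/(pn)=A/(128\alpha^2)$, and Markov's inequality gives the claim.

Next, fix a schedule in $\mathcal B$ and fix $a_i^*$ for all $i\ne i_*$. Let $P_a$ be the law of the history up to and including $a_{t_*}$ when $a_{i_*}^*=a$. Let $P_0$ be its law when no action at $\mathsf x_{i_*}$ is favored. Let $K_a$ count the earlier plays of $a$ at $\mathsf x_{i_*}$, so that $\sum_aK_a=K$. The chain rule gives
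\[
\mathrm{KL}(P_0\|P_a)=\EE_{P_0}[K_a]\,\mathrm{kl}(\tfrac12,\tfrac12+\alpha)\le4\alpha^2\,\EE_{P_0}[K_a].
\]
By Pinsker's and Jensen's inequalities,
\[
\frac1A\sum_aP_a(a_{t_*}=a)\le\frac1A+\sqrt{\frac{2\alpha^2K}A}\le\frac34.
\]

Finally, in the MDP indexed by $\mathbf a^*$, let $Y=\Pr(t_*\le T+2H,\ a_{t_*}\ne a_{i_*}^*\,|\,\mathcal F_T)$. Since $\mathcal R\in\mathcal F_T$, the two preceding steps give
\[
\EE^*[Y\ind_{\mathcal R}]\ge\tfrac14\Pr(\mathcal B\cap\mathcal R)\ge\tfrac18\Pr(\mathcal R).
\]
As $Y\le1$, it follows that $\Pr^*(Y>1/16)\ge\Pr(\mathcal R)/16$. For $\gamma\ge1/2$ we have $\gamma^{2H}\ge1/16$, so \eqref{eq:pd} and \eqref{eq:actiongap} give $\Gap_T\ge\alpha HY/64$. Thus $Y>1/16$ implies $\Gap_T>\alpha H/1024=\epsilon$. \qed

\end{document}
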